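\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\def\mR{{\mathbb R}}
\def\mE{{\mathbb E}}
\def\mP{{\mathbb P}}
\def\1{{\mathbf 1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\step}[2]{\medskip\noindent\underline{#1) \textbf{\emph{#2:}}}}

\begin{document}

\title{Exact objectives of random linear programs via least squares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\bf Abstract}\medskip

We give a short elementary proof of Stojnic's formula for the optimal value of a Gaussian linear program. Let $A\in\mR^{m\times n}$ have iid standard normal entries, let $m/n\to\alpha\in(0,\infty)$, and let $c$ be a unit vector. With $G$ a standard normal, the formula reads
\[
\min_{Ax\le a}c^Tx\;\longrightarrow\;-\sqrt{\sup_{\rho>0}\Big(\rho^2-\lim_{n\to\infty}\frac1n\sum_{i=1}^m\mE(\rho G-a_i)_+^2\Big)}\qquad\text{in probability.}
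\]
We prove it whenever the inner limit exists and the supremum is positive. The $a_i$ may have either sign, and neither feasibility nor boundedness is assumed. A least squares fit removes the matrix from the problem, and one explicit vector then gives both the upper and the lower bound. No Gaussian comparison theorem is used, and Chebyshev's inequality is the only concentration estimate. We also deduce the limit of the mean width of $\{x:Ax\le\1\}$.

\bigskip\noindent{\bf Index Terms: Random linear programs; Polyhedral cones; Least squares; Mean width}.

\section{Introduction}

For a matrix $A\in\mR^{m\times n}$, a vector $a\in\mR^m$ and a unit vector $c\in\mR^n$, consider the linear program
\begin{eqnarray}
\xi\triangleq\min_{x\in\mR^n} && c^Tx\nonumber\\
\mbox{subject to} && Ax\le a.\label{eq:lp}
\end{eqnarray}
We put $\xi=+\infty$ if it is infeasible and $\xi=-\infty$ if it is unbounded. Stojnic \cite{Sto24} showed that, for Gaussian $A$ and $m$ proportional to $n$, the value $\xi$ has a deterministic limit given by a scalar optimization. Averaging over $c$ relates this limit to the mean width of the feasible polyhedron. The purpose of this paper is to prove these facts from first principles.

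\subsection{Relevant prior work}

For $a=0$, boundedness of (\ref{eq:lp}) is governed by Wendel's theorem \cite{Wen62}, with a threshold at $m=2n$. For $a=\1$ and $m/n\to\infty$, Bakhshi, Ostrowski and Tikhomirov \cite{BOT24} proved that $|\xi|\sim(2\log(m/n))^{-1/2}$. Abdalla, Vershynin and Zou \cite{AVZ26} treat heavier-tailed entries in the same regime.

The proportional regime is the subject of \cite[Theorem 2]{Sto24}. There one bound comes from Gordon's comparison theorem \cite{Gor88}. The other comes from the reversal argument of \cite{Sto13}, which applies Gordon's theorem to the dual program. This combination is now usually quoted as the convex Gaussian min-max theorem \cite{TOH15}. To carry it out one also needs bounds on the primal and dual variables, concentration of the optimum, and an interchange of a limit with a min-max. In \cite{Sto24} the required boundedness is a standing assumption.

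Related thresholds have been found through conic integral geometry. The approximate kinematic formula of Amelunxen, Lotz, McCoy and Tropp \cite{ALMT14} says when a random subspace meets a cone. It rests on the exact kinematic formula, the Gauss--Bonnet relation and the concentration of intrinsic volumes. Amelunxen and Lotz \cite{AL17} prove the first two for polyhedral cones by working face by face. Kabluchko and Zaporozhets \cite{KZ20} use the conic Crofton formula to compute the probability that a Gaussian polytope contains a given point, which by polarity determines the law of $\xi$ for $a=\1$. The work closest to ours in outline is that of Cand\`es and Sur \cite{CS20} on logistic regression. They split off one column of a Gaussian matrix, quote \cite{ALMT14} for the other columns, and then prove convergence of the minimum of a random convex function.

\subsection{Our contribution}

We prove the theorem of \cite{Sto24} without quoting either theory. The tools are Farkas' lemma, the Karush--Kuhn--Tucker (KKT) conditions for a projection, and Chebyshev's inequality. Two things keep the proof short.

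First, once the active constraints are fixed, projecting onto the intersection of a cone with the kernel of a Gaussian matrix is an ordinary least squares problem. Its symmetries give the threshold we need in a few lines (Theorem \ref{thm:cone}). Second, we never solve the lower-dimensional problem that remains. Each bound is obtained by evaluating one explicit vector at one fixed parameter value. There is therefore no truncation of variables, no net and no uniform convergence.

Several ingredients are known. Theorem \ref{thm:cone} is a weak form of \cite[Theorem I]{ALMT14}. Identity (\ref{eq:key}) in its proof is a special case of the kinematic formula \cite[Theorem 5.1]{AL17}, and we share with \cite{AL17} the decomposition into faces and the use of rotational invariance. The chi-squared mixture behind (\ref{eq:chi}) is the conic Steiner formula \cite{MT14}, known in statistics as the chi-bar-squared law \cite{Kud63}. Splitting off a column is as in \cite{CS20,BOT24}. Our test vector has the form of the optimal multiplier in the random dual of \cite{Sto24}. What we add is the least squares derivation of (\ref{eq:key}) and the two-sided use of the test vector.

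\section{The problem setup}

Throughout, $A$ has iid standard normal entries, $m/n\to\alpha\in(0,\infty)$, and $G$ is a standard normal with density $\phi$. The vectors $a$ and $c$ are deterministic unless stated otherwise, and may depend on $n$. We write $\|\cdot\|$ for the Euclidean norm, $v_+$ for the componentwise positive part, and \emph{whp} for ``with probability tending to one as $n\to\infty$''. Set
\[
\psi_n(\rho)\triangleq\frac1n\sum_{i=1}^m\mE(\rho G-a_i)_+^2
=\frac{\rho^2}{n}\sum_{i=1}^m\left(\frac12\Big(\frac{a_i^2}{\rho^2}+1\Big)\operatorname{erfc}\Big(\frac{a_i}{\rho\sqrt2}\Big)-\frac{a_i}{\rho}\,\phi\Big(\frac{a_i}{\rho}\Big)\right).
\]
Our only standing assumption on $a$ is the one needed to write the formula down: $\psi(\rho)\triangleq\lim_n\psi_n(\rho)$ exists and is finite for every $\rho>0$. We can now state the target.
\begin{equation}\label{eq:goal}
\textbf{Goal:}\qquad \xi\to\xi_{opt}\triangleq-\sqrt D\ \text{ in probability},\qquad\text{where}\quad D\triangleq\sup_{\rho>0}\big(\rho^2-\psi(\rho)\big).
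\end{equation}

This differs from the printed statement in \cite{Sto24} in two respects. That paper writes $\min_\rho\sqrt{\rho^2-\psi(\rho)}$, because a minus sign is dropped in the last line of its evaluation of the random dual. The preceding line gives $\min_\rho\big(-\sqrt{\rho^2-\psi(\rho)}\big)=-\sqrt D$, and its numerical table lists $\sqrt D$ (see Section \ref{sec:num}). It also states the limit for $\mE\xi$, under its boundedness assumption. Some truncation is needed for this. With probability $2^{-m}$ all entries of $Ac$ are positive, and then large multiples of $-c$ are feasible and $\xi=-\infty$. We therefore state the limit of the mean for $\xi_M\triangleq\max(-M,\min(\xi,M))$.

\section{Handling random linear programs via least squares}

The argument has four steps.
\begin{center}
\fbox{\begin{tabular}{ll}
\multicolumn{2}{l}{\textbf{Summary of the proof}}\\[2pt]
1) \emph{Representing the objective by a cone} & 2) \emph{Removing the matrix}\\
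3) \emph{Handling the cone with a test vector} & 4) \emph{Passing to the mean width}
\end{tabular}}
\end{center}

\step{1}{Representing the objective by a cone}
By rotational invariance we may take $c=-e_1$, so that $-\xi$ is the supremum of $x_1$ over the feasible set. Write $A=[\,g\;\;B\,]$, where $g$ is the first column. For $t\ge0$ and $\eta\ge0$, set
\begin{equation}\label{eq:cone}
b\triangleq a-tg,\qquad C_\eta\triangleq\{\lambda\in\mR^m:\ \lambda\ge0,\ \ g^T\lambda\ge0,\ \ (b+\eta\1)^T\lambda\le0\}.
\end{equation}
These cones are independent of $B$.

\begin{lemma}[Algebraic representation]\label{lem:farkas}
If $C_0\cap\ker B^T=\{0\}$, then some feasible $x$ has $x_1\ge t$. If $C_\eta\cap\ker B^T\ne\{0\}$ for some $\eta>0$, then no feasible $x$ has $x_1\ge t$.
\end{lemma}
\begin{proof}
Writing $x=(t+\tau,y)$, we ask whether the system $\tau g+By\le b$, $\tau\ge0$ has a solution. By Farkas' lemma it has none exactly when some $\lambda\ge0$ satisfies $g^T\lambda\ge0$, $B^T\lambda=0$ and $b^T\lambda<0$. Every such $\lambda$ is a nonzero element of $C_0\cap\ker B^T$. For $\eta>0$, every nonzero element of $C_\eta\cap\ker B^T$ is such a $\lambda$.
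\end{proof}

\step{2}{Removing the matrix}
Let $h\in\mR^m$ be a standard normal vector, independent of everything else. For a polyhedral cone $C\subseteq\mR^m$ define the random variable
\[
w(C)\triangleq\max\{h^T\lambda:\ \lambda\in C,\ \|\lambda\|\le1\}.
\]
The next theorem says that it takes about $w(C)^2$ random linear equations to cut $C$ down to the origin.

\begin{theorem}[Cone versus Gaussian kernel]\label{thm:cone}
Let $C\subseteq\mR^m$ be a fixed polyhedral cone and let $B\in\mR^{m\times d}$ have iid standard normal entries. For every $s>0$,
\[
\mP\big(w(C)^2>d+s\big)-\frac{2m}{s^2}\;\le\;\mP\big(C\cap\ker B^T\ne\{0\}\big)\;\le\;2\,\mP\big(w(C)^2>d-s\big)+\frac{4m}{s^2}.
\]
\end{theorem}
\begin{proof}
Write $C=\{\lambda:v_j^T\lambda\le0,\ j\in J\}$ with $J$ finite. For $I\subseteq J$ let
\[
E_I=\{\lambda:v_j^T\lambda=0,\ j\in I\},\qquad F_I=\{\lambda\in E_I:v_j^T\lambda<0,\ j\notin I\},\qquad N_I=\Big\{\sum_{j\in I}\theta_jv_j:\theta_j\ge0\Big\}.
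\]
The sets $F_I$ partition $C$, and $N_I\subseteq E_I^\perp$. Both $F_I$ and $N_I$ are invariant under positive scaling. Let $P_I$ and $Q_I$ be the orthogonal projections onto $E_I$ and $E_I^\perp$.

\emph{Projecting $h$ onto $C$.} By the KKT conditions, a point $\lambda\in F_I$ is the point of $C$ nearest to $h$ if and only if $h-\lambda\in N_I$. Hence exactly one of the events
\[
\Omega_I=\{P_Ih\in F_I,\ Q_Ih\in N_I\}
\]
occurs. Define $V=\dim E_I$ on $\Omega_I$. On this event $P_Ih\in C$, and $h^T\lambda\le(P_Ih)^T\lambda$ for all $\lambda\in C$, so $w(C)=\|P_Ih\|$. The event depends only on $Q_Ih$ and the direction of $P_Ih$, so it is independent of $\|P_Ih\|$. Given $\Omega_I$, the variable $w(C)^2$ is therefore chi-squared with $V$ degrees of freedom, and
\begin{equation}\label{eq:chi}
\mE\big(w(C)^2-V\big)^2=2\,\mE V\le2m.
\end{equation}

\emph{Projecting $h$ onto $C\cap\ker B^T$.} Let $\hat\lambda$ be the point of $C\cap\ker B^T$ nearest to $h$. We claim that
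\begin{equation}\label{eq:key}
\mP(\hat\lambda\ne0)=\mP(V>d).
\end{equation}
Fix $I$. If $\dim E_I\le d$, then almost surely $E_I\cap\ker B^T=\{0\}$, so $\hat\lambda$ is not a nonzero point of $F_I$. Suppose that $\dim E_I>d$, and consider the linear system
\begin{equation}\label{eq:kkt}
h=\lambda+\nu+By,\qquad B^T\lambda=0,\qquad \lambda\in E_I,\quad\nu\in E_I^\perp,\quad y\in\mR^d.
\end{equation}
Its $E_I$ component says that $P_Ih=\lambda+P_IBy$, with $\lambda$ orthogonal to the columns of $P_IB$. So $y$ and $\lambda$ are the coefficient vector and the residual of the least squares fit of $P_Ih$ on $P_IB$. Its other component says that $\nu=Q_Ih-Q_IBy$. Almost surely, then, (\ref{eq:kkt}) has exactly one solution, and $\lambda\ne0$. By the KKT conditions, $\hat\lambda\in F_I$ if and only if this solution has $\lambda\in F_I$ and $\nu\in N_I$, and in that case $\hat\lambda=\lambda$.

The law of the residual $\lambda$ is invariant under orthogonal maps of $E_I$. Its direction is thus uniform, and $\mP(\lambda\in F_I)=\mP(P_Ih\in F_I)$. The pair $(\lambda,y)$ is a function of $(P_Ih,P_IB)$, which is independent of $(Q_Ih,Q_IB)$. Given $(\lambda,y)$, the vector $\nu$ therefore has the law of $\sqrt{1+\|y\|^2}\,Q_Ih$, and it lies in $N_I$ with probability $\mP(Q_Ih\in N_I)$. Consequently
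\[
\mP(\hat\lambda\in F_I,\ \hat\lambda\neq0)=\mP(P_Ih\in F_I)\,\mP(Q_Ih\in N_I)=\mP(\Omega_I).
\]
Summing over all $I$ with $\dim E_I>d$ proves (\ref{eq:key}).

\emph{Conclusion.} If $\hat\lambda\ne0$, then $C\cap\ker B^T\ne\{0\}$. Conversely, fix $B$ and a nonzero $\lambda\in C\cap\ker B^T$. With probability $1/2$ we have $h^T\lambda>0$. A small positive multiple of $\lambda$ is then closer to $h$ than the origin is, so $\hat\lambda\ne0$. By (\ref{eq:key}),
\[
\mP(V>d)\le\mP\big(C\cap\ker B^T\ne\{0\}\big)\le2\,\mP(V>d).
\]
Finally, (\ref{eq:chi}) gives $\mP(|w(C)^2-V|>s)\le2m/s^2$.
\end{proof}

\step{3}{Handling the cone with a test vector}
It remains to compare $w(C_\eta)^2$ with $n$. We do so with the vector
\[
\mu\triangleq(rh-b)_+=(rh+tg-a)_+,
\]
where $r>0$ is a constant. The first lemma below selects $r$, and the second is a law of large numbers for $\mu$.

\begin{lemma}[Choice of the parameter]\label{lem:scalar}
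\leavevmode
\begin{enumerate}
\item[(a)] The functions $p_n(\rho)\triangleq\frac1n\sum_i\mP(\rho G>a_i)$ converge on $(0,\infty)$ to a continuous function $p\le\alpha$, and $\psi'(\rho)=2\rho\,p(\rho)$.
\item[(b)] The limit $\beta\triangleq\lim_{\rho\to\infty}\psi(\rho)/\rho^2$ exists. If $D\le0$ then $\beta\ge1$, and if $0<D<\infty$ then $\beta>1$.
\item[(c)] If $\beta>1$, $t\ge0$ and $t^2>D$, then there is $r>0$ such that, at $\rho=\sqrt{r^2+t^2}$,
\begin{equation}\label{eq:choice}
r^2p(\rho)<\psi(\rho)<r^2p(\rho)^2.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Differentiation and Gaussian integration by parts give
\[
\psi_n'(\rho)=\frac2n\sum_i\mE\,G(\rho G-a_i)_+=2\rho\,p_n(\rho).
\]
The middle expression is $(2m/n)$-Lipschitz in $\rho$. So $\psi_n'$ is within $|\delta| m/n$ of the difference quotient of $\psi_n$ with step $\delta$. These quotients converge as $n\to\infty$. Hence $\psi_n'$ converges, and its limit is Lipschitz and equals $\psi'$.

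(b) The function $f=\sqrt\psi$ is convex and Lipschitz, by the triangle inequality in $L^2$. Its slopes therefore increase to a finite limit $\sqrt\beta=\lim f(\rho)/\rho$. If $D\le0$ then $\psi(\rho)\ge\rho^2$, so $\beta\ge1$. If $D>0$ and $\beta\le1$, then $\rho-f(\rho)$ is nondecreasing and somewhere positive. In that case $\rho^2-\psi=(\rho-f)(\rho+f)\to\infty$, so $D=\infty$.

(c) For all $\rho>t$ we have $\psi(\rho)-(\rho^2-t^2)\ge t^2-D>0$. The continuous function $\psi(\rho)-(\rho^2-t^2)p(\rho)^{3/2}$ is thus positive for $\rho$ slightly above $t$. It is negative for large $\rho$, since $p=ff'/\rho\to\beta$ and $\beta<\beta^{3/2}$. At a zero $\rho>t$, put $r^2=\rho^2-t^2$. Then $p^{3/2}=\psi/r^2>1$, and so $p<\psi/r^2<p^2$.
\end{proof}

\begin{lemma}[Characterization of the test vector]\label{lem:lln}
Fix $r>0$ and $t\ge0$, and evaluate $\psi$ and $p$ at $\rho=\sqrt{r^2+t^2}$. Then, in probability,
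\[
\frac{\|\mu\|^2}{n}\to\psi,\qquad\frac{h^T\mu}{n}\to rp,\qquad\frac{g^T\mu}{n}\to tp,\qquad\frac{b^T\mu}{n}\to r^2p-\psi.
\]
\end{lemma}
\begin{proof}
Each $z_i=rh_i+tg_i$ has the law of $\rho G$. The first quantity has mean $\psi_n(\rho)$. By Gaussian integration by parts, the next two have means $rp_n(\rho)$ and $tp_n(\rho)$. Put $k_i=(-a_i)_+$. Since $|\mu_i-k_i|\le|z_i|$, each of $\mu_i^2$, $h_i\mu_i$ and $g_i\mu_i$ has variance $O(1+k_i^2)$, with a constant depending only on $\rho$. Jensen's inequality gives $\sum_ik_i^2\le n\psi_n(\rho)=O(n)$. The summands are independent, so the first three quantities have variance $O(1/n)$, and Chebyshev's inequality applies. The fourth limit follows from the identity $(rh-b)^T\mu=\|\mu\|^2$.
\end{proof}

We can now prove the main result.

\begin{theorem}[Optimal objective]\label{thm:main}
Let $A\in\mR^{m\times n}$ have iid standard normal entries, with $m/n\to\alpha\in(0,\infty)$. Let $\|c\|=1$, and let $a$ be such that $\psi$ exists and is finite. Let $\xi$ and $D$ be as in (\ref{eq:lp}) and (\ref{eq:goal}).
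\begin{enumerate}
\item[(i)] If $0<D\le\infty$, then $\xi\to\xi_{opt}=-\sqrt D$ in probability. In particular, for $0<D<\infty$, $\epsilon>0$ and $M\ge\sqrt D$,
\[
\lim_{n\to\infty}\mP\big(|\xi-\xi_{opt}|\le\epsilon|\xi_{opt}|\big)=1\qquad\text{and}\qquad\lim_{n\to\infty}\mE\,\xi_M=\xi_{opt}.
\]
\item[(ii)] Suppose that $\beta\ne1$. If $D=0$, then for every $\epsilon>0$, whp the program is infeasible or $|\xi|\le\epsilon$. If $D<0$, then whp it is infeasible.
\end{enumerate}
\end{theorem}
\begin{proof}
We apply Theorem \ref{thm:cone} conditionally on $g$, with $d=n-1$ and $s=n^{3/4}$, and then average over $g$. Note that $m/s^2\to0$ and $(d\pm s)/n\to1$.

\emph{Levels $t>0$ with $t^2<D$ are reached.} Choose $\rho$ with $\rho^2-\psi(\rho)>t^2$, and put $r^2=\rho^2-t^2>\psi(\rho)$. Every $\lambda\in C_0$ satisfies
\[
rh^T\lambda\le(rh-b)^T\lambda\le\mu^T\lambda\le\|\mu\|\,\|\lambda\|.
\]
By Lemma \ref{lem:lln},
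\[
\frac{w(C_0)^2}{n}\le\frac{\|\mu\|^2}{r^2n}\longrightarrow\frac{\psi}{r^2}<1.
\]
By Theorem \ref{thm:cone} and Lemma \ref{lem:farkas}, whp some feasible $x$ has $x_1\ge t$.

\emph{Levels $t>0$ with $t^2>D$ are not reached.} Here $D<\infty$, so Lemma \ref{lem:scalar}(b) gives $\beta>1$ in both (i) and (ii). Take $r$ as in (\ref{eq:choice}), and then $\eta>0$ with $r^2p-\psi+\eta\sqrt{\alpha\psi}<0$. Since $\1^T\mu\le\sqrt m\,\|\mu\|$, Lemma \ref{lem:lln} shows that whp
\[
(b+\eta\1)^T\mu<0,\qquad g^T\mu>0,\qquad h^T\mu>0.
\]
On this event $\mu\in C_\eta$, and
\[
\frac{w(C_\eta)^2}{n}\ge\frac{(h^T\mu)^2}{n\|\mu\|^2}\longrightarrow\frac{r^2p^2}{\psi}>1.
\]
By Theorem \ref{thm:cone} and Lemma \ref{lem:farkas}, whp no feasible $x$ has $x_1\ge t$.

These two statements prove (i), and the limit of the mean follows by bounded convergence. If $D=0$, the second statement and the symmetry $g\mapsto-g$ show that whp every feasible $x$ has $|x_1|<\epsilon$. If $D<0$, repeat the second argument with $t=0$ and the deterministic cone $\{\lambda\ge0:(a+\eta\1)^T\lambda\le0\}$, applying Theorem \ref{thm:cone} to the whole matrix $A$ with $d=n$. Whp this gives $\lambda\ge0$ with $A^T\lambda=0$ and $a^T\lambda<0$, so $Ax\le a$ has no solution.
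\end{proof}

The two special cases singled out in \cite{Sto24} follow at once.

\begin{corollary}[Random and constant right-hand sides]\label{cor:special}
\leavevmode
\begin{enumerate}
\item[(a)] Let the $a_i$ be iid and independent of $A$, with $\mE(-a_1)_+^2<\infty$. Then Theorem \ref{thm:main} holds with $\psi(\rho)=\alpha\,\mE(\rho G-a_1)_+^2$ and $\beta=\alpha/2$.
\item[(b)] Let $a=\1$. If $\alpha\le2$, then $\xi\to-\infty$ in probability. If $\alpha>2$, then $\xi\to-\kappa(\alpha)<0$ in probability, where
\begin{equation}\label{eq:closed}
\kappa(\alpha)^2=\max_{\rho>0}\big(\rho^2-\alpha\,\mE(\rho G-1)_+^2\big)=\frac{\alpha\,\phi(u)}{u}-1,\qquad\mP(G>u)=\frac1\alpha.
\end{equation}
\end{enumerate}
\end{corollary}
\begin{proof}
(a) By the strong law of large numbers, almost surely $\psi_n\to\psi$ at all rational $\rho$. The $\psi_n$ are nondecreasing and $\psi$ is continuous, so this holds at all $\rho$. Now condition on $a$. Dominated convergence gives $\beta=\alpha\,\mE G_+^2=\alpha/2$.

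(b) The function $\rho^2-\psi(\rho)$ tends to $0$ as $\rho\downarrow0$ and has derivative $2\rho\,(1-\alpha\mP(G>1/\rho))$. Hence $D>0$. For $\alpha\le2$, Lemma \ref{lem:scalar}(b) forces $D=\infty$. For $\alpha>2$ the maximum is at $\rho=1/u$, where $\psi=\rho^2+1-\alpha\phi(u)/u$.
\end{proof}

\noindent\textbf{Remark.} Theorem \ref{thm:main} says nothing in one degenerate case, $D\le0$ with $\beta=1$. For bounded $a_i$ this requires $\alpha=2$. The formula is then zero or undefined, and it can be false. To see this, let $\alpha_k=2+1/k$ and build a fixed sequence $(a_i)$ in stages. In stage $k$ take $m=\lceil\alpha_kn\rceil$ and give every new $a_i$ the value $1/\kappa(\alpha_k)$. Finitely many earlier entries do not affect $\psi$. So by Theorem \ref{thm:main}(i) and scaling, we can end the stage at some $n_k$ with $\mP(|\xi+1|>1/k)<1/k$. By (\ref{eq:closed}), $\kappa(\alpha_k)\to\infty$. The final sequence thus has $a_i\to0$, $\psi(\rho)=\rho^2$ and $D=0$, yet $\xi\to-1$ along $(n_k)$.

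\step{4}{Passing to the mean width}
Let $K=\{x:Ax\le\1\}$ and $H(c)=\sup_{x\in K}c^Tx\ge0$. Let $\sigma$ be the uniform probability measure on the unit sphere of $\mR^n$. The mean width of $K$ is $2\bar H$, where $\bar H=\int H\,d\sigma$. We must check that a small set of directions cannot dominate this integral. For this step alone we use the Poincar\'e inequality on the sphere \cite{Led01}: an $R$-Lipschitz function has variance at most $R^2/(n-1)$ under $\sigma$.

\begin{corollary}[Mean width]
The mean width of $K$ converges in probability to $2\kappa(\alpha)$ if $\alpha>2$, and to $\infty$ if $\alpha\le2$.
\end{corollary}
\begin{proof}
Let $\alpha>2$, $\kappa=\kappa(\alpha)$ and $0<\epsilon<\kappa$. By Corollary \ref{cor:special}(b), rotational invariance and Fubini's theorem, $\delta\triangleq\sigma\{|H-\kappa|>\epsilon\}$ tends to $0$ in probability. Clearly $\bar H\ge(1-\delta)(\kappa-\epsilon)$. For $\alpha\le2$, the same argument with an arbitrarily large level in place of $\kappa-\epsilon$ gives $\bar H\to\infty$.

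For the upper bound, assume $\delta<1/2$. Then $K$ is bounded, since otherwise it contains a ray and $H=\infty$ on an open hemisphere. Let $x_0\in K$ have the largest norm, $R$. Then $H$ is $R$-Lipschitz and $H(c)\ge(c^Tx_0)_+$, so $\bar H\ge R/\sqrt{2\pi n}$. The Poincar\'e inequality gives
\[
\int H^2d\sigma\le\bar H^2+\frac{R^2}{n-1}\le14\,\bar H^2 .
\]
By the Cauchy--Schwarz inequality, $\bar H\le\kappa+\epsilon+\sqrt{14\delta}\,\bar H$. Hence $\bar H\le\kappa+2\epsilon$ whp.
\end{proof}

\subsection{Numerical results}\label{sec:num}

Table \ref{tab:num} compares the closed form (\ref{eq:closed}) with the theoretical values listed in \cite{Sto24} and with the simulations of \cite{BOT24} quoted there. The agreement confirms that (\ref{eq:goal}) is the formula intended in \cite{Sto24}.

\begin{table}[h]
\caption{The magnitude of the optimal objective for $a=\1$}\label{tab:num}
\medskip\centering
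\begin{tabular}{|c|c|c|c|c|}\hline
$\alpha$ & $u$ & $\kappa(\alpha)$ from (\ref{eq:closed}) & theory \cite{Sto24} & simulations, $n=50$ \cite{BOT24}\\\hline
20 & 1.6449 & 0.5040 & 0.50402 & 0.50626\\
40 & 1.9600 & 0.4391 & 0.43907 & 0.44119\\
120 & 2.3940 & 0.3726 & 0.37264 & 0.37256\\
200 & 2.5758 & 0.3503 & 0.35032 & 0.35176\\
400 & 2.8070 & 0.3255 & 0.32545 & 0.32473\\\hline
\end{tabular}
\end{table}

\section{Conclusion}

The limiting objective of a Gaussian linear program follows from a short chain of elementary facts. A level $t$ is out of reach when a cone of Farkas certificates survives $n-1$ random linear equations. A least squares fit shows that the number of equations it survives is about the squared length of the projection of a Gaussian vector onto it. The vector $(rh+tg-a)_+$ shows that this number crosses $n$ at $t=\sqrt D$.

The argument uses rotational invariance in an essential way, so it does not address non-Gaussian entries. We have also made no attempt to obtain rates of convergence.

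\end{document}
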